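\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Th}{\hat{\Theta}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{\LARGE\bf A Minimax Theorem for Dissipative Synthesis\\ from Rich Data with Unknown Noise Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the design of controllers that make a discrete-time linear system strictly dissipative, using finitely many input-state-output samples. No system matrix is known, not even those through which the noise enters. The supply rate is the squared norm of the noise plus a quadratic form, of the usual inertia, in the measured port variables. Instead of bounding the noise from above, we assume that it is persistently exciting jointly with the data. Suppose that the noise acts in all state and output directions, that the estimated model has no invariant zeros in the closed unit disc, and that the data pass an explicit richness threshold. We prove that one linear matrix inequality is then necessary and sufficient for informativity among all causal controllers and all storage functions. If it is feasible, one static gain and one quadratic storage function serve every system consistent with the data. If not, we construct a consistent system that no causal controller makes strictly dissipative. For the $\ell_2$-gain, under a stronger rank condition and two explicit inequalities, a single closed-form system is the worst case for every controller that uses state measurements. With Gaussian white noise and a persistently exciting experiment of polynomial growth, the threshold is eventually passed, however large the noise is. An example shows that the minimax property fails for known noise matrices, even with arbitrarily small noise.
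\end{abstract}

\section{Introduction}
Noisy measurements leave a whole set of models unfalsified, and a controller comes with a guarantee only if it works for each of them. Data that admit such a controller are called \emph{informative} \cite{informativity}. For noise that obeys a quadratic matrix inequality (QMI), suitable controllers can be computed from linear matrix inequalities (LMIs) \cite{berberich,slemma,petersenlemma}.

Dissipativity \cite{willems} expresses many design goals, among them passivity and disturbance attenuation, as a balance between stored and supplied energy. Its verification from noisy data is treated in \cite{analysis}. Nguyen and van Waarde \cite{source} took the step to synthesis. They characterised, by an LMI, the data for which a static gain makes all consistent systems dissipative with a common quadratic storage function. Later work covers input-output data \cite{kristovic} and Frobenius norm bounds on the noise \cite{huang}.

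In \cite{source,kristovic,huang}, the way in which the noise enters the system is given in advance. Moreover, necessity is proved only for linear controllers with a common quadratic certificate, which is a recognised source of conservatism \cite{berberich}. An infeasible LMI therefore does not show that the data are inadequate. System-dependent storage functions might succeed, and so might an adaptive controller \cite{rantzer}. The strongest converse one could ask for is a single consistent system that cannot be controlled even by a designer who knows it. For stabilisation, such a converse is false in general, already for exact data \cite{informativity}.

We show that this converse does hold, for rich enough data, once the noise matrices are learned along with all the others. This calls for a noise model different from that of \cite{source}, in which the noise is bounded from below. Our contributions are the following.
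\begin{enumerate}
\item Theorem \ref{thm:minimax} gives an LMI that is feasible if and only if some causal controller makes all consistent systems strictly dissipative, and also if and only if each of them admits its own controller. It produces a least favourable consistent system. It requires noise matrices of full row rank, an inertia condition on the supply rate, a condition on invariant zeros and a richness threshold.
\item Theorem \ref{thm:dominant} concerns the $\ell_2$-gain when the estimated output map is injective. Under two explicit inequalities, it reduces robust design to nominal design for one system, for any class of controllers that use state measurements.
\item Theorem \ref{thm:white} shows that, for Gaussian white noise and a persistently exciting experiment of polynomial growth, the noise model and the threshold eventually hold if the true system meets the structural conditions.
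\end{enumerate}

Our noise model is related to quantitative persistency of excitation \cite{coulson} and to cross-covariance bounds \cite{steentjes}. Least favourable models that alter both the dynamics and the noise covariance are familiar from stochastic problems with relative entropy constraints \cite{pjd,levy}. The step from concentration inequalities to robust design follows the pattern of \cite{dean}. To our knowledge, the minimax property of the consistent set is new.

Section \ref{sec:prelim} fixes the notion of dissipativity and Section \ref{sec:problem} states the problem. Section \ref{sec:lemmas} contains four lemmas, from which the theorems are derived in Section \ref{sec:main}. Section \ref{sec:example} compares known and unknown noise matrices in an example, and Section \ref{sec:conclusion} concludes.

\subsection{Notation}
We write $\Sym^n$ for the real symmetric $n\times n$ matrices, ordered by definiteness, and $\lmin$ for the least eigenvalue. The Euclidean norm is $|\cdot|$, spectral and $\ell_2$ norms are $\|\cdot\|$, and $\dagger$ marks the pseudo-inverse. Stacked vectors are written as $(a,b)$. The value of the quadratic form of a symmetric matrix $\Psi$ at $(a,b)$ is $\Psi[a,b]$.

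\section{Preliminaries}\label{sec:prelim}
\subsection{Dissipativity under Causal Feedback}
Consider the system
\begin{equation}\label{eq:sys}
\mat{x(t+1)\\ y(t)}=\underbrace{\mat{A&B&B_v\\ C&D&D_v}}_{\Theta}z(t)+\underbrace{\mat{E\\F}}_{G}w(t),
\end{equation}
where $z\coloneqq(x,u,v)$. Here $x\in\R^n$ is the state, $u\in\R^m$ the control input, $v\in\R^q$ a measured external input, $w\in\R^d$ the unmeasured noise and $y\in\R^p$ the output, with $p\geq1$ and $q\geq0$. Put $k\coloneqq n+m+q$ and $\ell\coloneqq n+p$. We denote the block rows of $\Theta$ by $\Theta_x$ and $\Theta_y$, and the next state by $x^+$. The supply rate is
\begin{equation}\label{eq:supply}
s\coloneqq|w|^2+S[v,y],\qquad S\in\Sym^{q+p}.
\end{equation}
The following inertia condition, as in \cite{source}, is in force throughout.

\begin{assumption}\label{as:inertia}
The matrix $S$ has $q$ positive and $p$ negative eigenvalues.
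\end{assumption}

The \emph{$\ell_2$-gain case} is $q=0$ and $S=-\gamma^{-2}I$. For $q=p$ and $S[v,y]=2v^\top y$, we obtain passivity of the port $(v,y)$ up to the energy of the noise.

A \emph{controller} is any rule that determines $u(t)$ from $t$, the states $x(0),\dots,x(t)$ and the values of $v$ and $y$ before time $t$. It may be nonlinear, time-varying or adaptive.

\begin{definition}\label{def:diss}
A controller makes $(\Theta,G)$ \emph{dissipative} if there is a function $\beta\colon\R^n\to\R$ such that
\[
\sum_{t=0}^{j}s(t)\geq-\beta(x(0))
\]
for all $j$ and all closed-loop trajectories. It makes $(\Theta,G)$ \emph{strictly dissipative} if, for some $\delta>0$, this holds with $s$ replaced by $s_\delta\coloneqq s-\delta(|z|^2+|w|^2)$.
\end{definition}

This says that the available storage is finite \cite{willems}. Any nonnegative storage function of the closed loop implies it. We call $(K,P)$ a \emph{quadratic certificate} for $(\Theta,G)$ if $P>0$ and
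\begin{equation}\label{eq:cert}
(x^+)^\top Px^+-x^\top Px<s
\end{equation}
for $u=Kx$ and all nonzero $(x,v,w)$. In that case $u=Kx$ makes the system strictly dissipative.

\subsection{Two Facts on Quadratic Forms}
We use the dualisation lemma and Finsler's lemma in the following standard forms (see e.g.\ \cite{scherer}).

\begin{proposition}\label{prop:dual}
Let $\Psi$ be symmetric and nonsingular with exactly $r$ positive eigenvalues, and let $\mathcal U$ be a subspace of dimension $r$. Then $\Psi$ is positive definite on $\mathcal U$ if and only if $\Psi^{-1}$ is negative definite on $\mathcal U^\perp$.
\end{proposition}

\begin{proposition}\label{prop:finsler}
If $\Psi_0\geq0$ and the symmetric matrix $\Psi_1$ is positive definite on $\ker\Psi_0$, then $\Psi_1+\mu\Psi_0>0$ for some $\mu>0$.
\end{proposition}

\section{Problem Formulation}\label{sec:problem}
The true system $(\Theta_s,G_s)$ is entirely unknown. We record $T$ samples and form $Z\in\R^{k\times T}$ and $H\in\R^{\ell\times T}$, with columns $z(t)$ and $(x(t+1),y(t))$ for $t=0,\dots,T-1$. Then
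\[
H=\Theta_sZ+G_sW_-,
\]
where $W_-$ contains the unknown noise samples.

\begin{assumption}\label{as:noise}
A matrix $\Phi\in\Sym^T$ is known such that
\begin{equation}\label{eq:noise}
W_-\Phi W_-^\top\geq I
\end{equation}
and $\Omega\coloneqq-Z\Phi Z^\top>0$.
\end{assumption}

\begin{assumption}\label{as:rank}
The matrix $G_s$ has full row rank.
\end{assumption}

For unknown output matrices, the nonempty interior assumption of \cite{source} also forces full row rank, unless $Z=0$.

The main instance of Assumption \ref{as:noise} is the following. Let $Z$ have full row rank, let $0<\epsilon<1$ and suppose that
\begin{equation}\label{eq:pe}
\mat{Z\\W_-}\mat{Z\\W_-}^\top\geq(1-\epsilon)\mat{ZZ^\top&0\\0&TI}.
\end{equation}
In words, the noise has nearly unit power or more, and it cannot be explained away by the measured signals. By a Schur complement, \eqref{eq:pe} is \eqref{eq:noise} with
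\begin{equation}\label{eq:phieps}
\Phi=\frac{I-\epsilon^{-1}Z^\dagger Z}{(1-\epsilon)T},\qquad\text{so that}\quad\Omega=\frac{ZZ^\top}{\epsilon T}.
\end{equation}
The physical size of the noise is carried by $G_s$ and is not restricted.

\begin{remark}
A lower bound is unavoidable among noise models of the form $\varphi I+W_-\Phi W_-^\top\geq0$. If $\varphi\geq0$, as for an energy bound, then $W_-/r$ satisfies the model for all $r\geq1$, so $(\Theta_s,rG_s)$ explains the data. Fix $(v,y)$ with $S[v,y]<0$. For $x=0$ and $u=0$, this system produces $(v,y)$ with $|w|=O(1/r)$. Scaling up these signals shows that no controller makes it dissipative when $r$ is large. Hence $\varphi<0$, and normalising gives \eqref{eq:noise}.
\end{remark}

The set of consistent systems is
\begin{multline*}
\Sigma\coloneqq\{(\Theta,G)\mid H=\Theta Z+GW\\ \text{for some }W\in\R^{d\times T}\text{ with }W\Phi W^\top\geq I\}.
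\end{multline*}

\begin{definition}
The data are \emph{informative for closed-loop strict dissipativity} if one controller makes every system in $\Sigma$ strictly dissipative.
\end{definition}

The controller is arbitrary, and $\beta$ and $\delta$ may depend on the system. We want to decide this property and to find a controller when it holds.

\section{Preliminary Results}\label{sec:lemmas}
From now on, Assumptions \ref{as:noise} and \ref{as:rank} hold unless stated otherwise. Define
\begin{gather*}
N\coloneqq\mat{H\\-Z}\Phi\mat{H\\-Z}^\top,\qquad\Th\coloneqq-H\Phi Z^\top\Omega^{-1},\\
R\coloneqq(H-\Th Z)\Phi(H-\Th Z)^\top.
\end{gather*}
For \eqref{eq:phieps}, $\Th=HZ^\dagger$ is the least squares estimate and $(1-\epsilon)R$ is the sample covariance of its residuals. Since $(H-\Th Z)\Phi Z^\top=0$, we have
\begin{equation}\label{eq:N}
N[a,b]=a^\top Ra-(b-\Th^\top a)^\top\Omega(b-\Th^\top a)
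\end{equation}
for $a\in\R^\ell$ and $b\in\R^k$.

\begin{lemma}\label{lem:set}
Every $(\Theta,G)\in\Sigma$ satisfies
\begin{equation}\label{eq:ellipsoid}
GG^\top+(\Theta-\Th)\Omega(\Theta-\Th)^\top\leq R,
\end{equation}
that is, $|G^\top a|^2\leq N[a,\Theta^\top a]$ for all $a$. Conversely, if \eqref{eq:ellipsoid} holds and $G$ has full row rank, then $(\Theta,G)\in\Sigma$.
\end{lemma}
\begin{proof}
By \eqref{eq:N}, inequality \eqref{eq:ellipsoid} reads
\[
GG^\top\leq(H-\Theta Z)\Phi(H-\Theta Z)^\top.
\]
This follows from $H-\Theta Z=GW$ and $W\Phi W^\top\geq I$.

For the converse, the noise model is invariant under orthogonal transformations of $w$, so we may take $G=\mat{G_1&0}$ with $G_1$ invertible. Then $W_1\coloneqq G_1^{-1}(H-\Theta Z)$ satisfies $W_1\Phi W_1^\top\geq I_\ell$. By \eqref{eq:noise}, $\Phi$ has at least $d$ positive eigenvalues. Hence there is a $W_2$ with $W_2\Phi W_1^\top=0$ and $W_2\Phi W_2^\top=I_{d-\ell}$. Stacking $W_1$ and $W_2$ gives the required $W$.
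\end{proof}

In particular, $R\geq G_sG_s^\top>0$. For any $\Theta$ such that
\begin{equation}\label{eq:inside}
(\Theta-\Th)\Omega(\Theta-\Th)^\top<R,
\end{equation}
choose $G(\Theta)\in\R^{\ell\times d}$ so that \eqref{eq:ellipsoid} is an equality. Then $(\Theta,G(\Theta))\in\Sigma$ and
\begin{equation}\label{eq:tight}
|G(\Theta)^\top a|^2=N[a,\Theta^\top a]\quad\text{for all }a.
\end{equation}
Thus the unknown noise matrix can absorb the slack in the data inequality in all directions at once. This is what distinguishes our setting from that of \cite{source}.

The next three lemmas concern one fixed system. The first adapts the classical dynamic programming argument for $\mathcal H_\infty$ control \cite{basar} to the supply rate \eqref{eq:supply}.

\begin{lemma}\label{lem:static}
If some controller makes $(\Theta,G)$ strictly dissipative, then $(\Theta,G)$ has a quadratic certificate. If that controller is $u=Kx$, the certificate can be chosen with the same $K$.
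\end{lemma}
\begin{proof}
Take $\delta$ and $\beta$ from Definition \ref{def:diss} and put $e\coloneqq(v,w)$. Starting from $V_0=0$, define
\begin{align*}
f_j(x,u,e)&\coloneqq V_j(x^+)-s_{\delta/2},\\
V_{j+1}(x)&\coloneqq\min_u\max_ef_j(x,u,e).
\end{align*}
We prove by induction that $V_j$ is a positive semidefinite quadratic form with the following property. From state $x$, one can choose $e$ as a function of the current $(x,u)$ during $j$ steps so that the sum of $-s_{\delta/2}$ is at least $V_j(x)$, whatever the inputs $u$ are.

Assume this for $j$. Start the closed loop at $x(0)=0$, where the controller applies some fixed $u_0$. Apply an arbitrary $e$, followed by the $j$-step strategy. Definition \ref{def:diss} gives $f_j(0,u_0,e)+\frac\delta2|e|^2\leq\beta(0)$. Letting $e$ grow along rays yields
\begin{equation}\label{eq:concave}
f_j(0,0,e)\leq-\tfrac\delta2|e|^2.
\end{equation}
So $\max_ef_j$ is attained and is a quadratic form in $(x,u)$.

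For $j=0$, \eqref{eq:concave} shows that $s$ is positive definite on the $(q+d)$-dimensional space of triples $(v,w,y)$ generated with $(x,u)=0$. For a general $(x,u)$, let $e$ minimise $s$. The resulting triple is $s$-orthogonal to that space. Since $s$ has only $q+d$ positive eigenvalues, $s\leq0$ at this triple. As $V_j\geq0$, it follows that
\begin{equation}\label{eq:convex}
\max_ef_j(x,u,e)\geq\tfrac\delta2(|x|^2+|u|^2).
\end{equation}
Hence $V_{j+1}$ is a quadratic form with $V_{j+1}(x)\geq\frac\delta2|x|^2$. Playing the maximiser of $f_j$ first extends the strategy to $j+1$ steps, which completes the induction.

The recursion is monotone and $V_1\geq V_0$, so $V_j$ is nondecreasing. The strategy shows that $V_j\leq\beta$. Therefore $V_j(x)\to x^\top Px$ with $P>0$. The uniform bounds \eqref{eq:concave} and \eqref{eq:convex} allow us to pass to the limit in the recursion. Its minimiser $u=Kx$ satisfies $(x^+)^\top Px^+-x^\top Px\leq s_{\delta/2}$, which gives \eqref{eq:cert}.

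If the given controller is $u=Kx$, substitute it for the minimisation over $u$ throughout.
\end{proof}

To dualise \eqref{eq:cert}, partition $\Xi\in\Sym^{n+m}$ and $S^{-1}$ as
\[
\Xi=\mat{Q&L^\top\\L&\ast},\qquad S^{-1}=\mat{\tilde S_{11}&\tilde S_{12}\\\tilde S_{21}&\tilde S_{22}},
\]
with $Q\in\Sym^n$ and $\tilde S_{11}\in\Sym^q$. Define the affine map
\[
M(\Xi)=\mat{M_{11}&M_{12}\\M_{21}&M_{22}}\coloneqq
\left[\begin{array}{cc|cc}
Q&0&0&0\\0&-\tilde S_{22}&0&\tilde S_{21}\\\hline
0&0&-\Xi&0\\0&\tilde S_{12}&0&-\tilde S_{11}
\end{array}\right]
\]
and, for $P>0$, the matrix
\[
\Xi_{K,P}\coloneqq\mat{I\\K}P^{-1}\mat{I\\K}^\top.
\]

\begin{lemma}\label{lem:dual}
Let $P>0$. The pair $(K,P)$ is a quadratic certificate for $(\Theta,G)$ if and only if
\begin{equation}\label{eq:dualcert}
M(\Xi_{K,P})[a,\Theta^\top a]>|G^\top a|^2\quad\text{for all }a\neq0.
\end{equation}
\end{lemma}
\begin{proof}
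Inequality \eqref{eq:cert} says that $\diag(P,S,I_d,-P)$ is positive definite on the space $\mathcal U$ of closed-loop vectors $(x,v,y,w,x^+)$. Both $\dim\mathcal U$ and the number of positive eigenvalues equal $n+q+d$. Write $a=(a_x,a_y)$ and $\Theta^\top a=(b_x,b_u,b_v)$. Then $\mathcal U^\perp$ consists of the vectors
\[
(b_x+K^\top b_u,\ b_v,\ -a_y,\ G^\top a,\ -a_x),\qquad a\in\R^\ell,
\]
and Proposition \ref{prop:dual} gives \eqref{eq:dualcert}.
\end{proof}

Finally, we need a bound that holds for all certificates. For a square summable sequence $z=(x,u,v)$ on $t\geq0$, let
\[
(\mathcal R_\Theta z)(t)\coloneqq\big(x(t+1)-\Theta_xz(t),\ v(t),\ \Theta_yz(t)\big),
\]
and put $\sigma(\Theta)\coloneqq\inf_{\|z\|=1}\|\mathcal R_\Theta z\|$. From the definition,
\begin{equation}\label{eq:lip}
|\sigma(\Theta)-\sigma(\Theta')|\leq\|\Theta-\Theta'\|.
\end{equation}

\begin{lemma}\label{lem:bound}
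We have $\sigma(\Theta)>0$ if
\begin{equation}\label{eq:zeros}
\rank\mat{A-\lambda I&B\\C&D}=n+m\quad\text{for all }\lambda\in\mathbb C,\ |\lambda|\leq1.
\end{equation}
If $\sigma(\Theta)>0$, then every quadratic certificate for $(\Theta,G)$ satisfies $\|\Xi_{K,P}\|\leq\|S^{-1}\|/\sigma(\Theta)^2$.
\end{lemma}
\begin{proof}
The operator $\mathcal R_\Theta$ is a polynomial matrix evaluated at the left shift, which has norm one. By \eqref{eq:zeros}, this matrix has full column rank on the closed unit disc. Its Smith form provides a rational left inverse without poles there. The Taylor series of this inverse converges absolutely at the shift, so $\mathcal R_\Theta$ has a bounded left inverse.

For the second claim, let $\mathcal S_-$ be the span of the eigenvectors of $S$ with negative eigenvalues. Taking $x=0$ and $w=0$ in \eqref{eq:cert} shows that $S$ is positive definite on $\{(v,D_vv)\mid v\in\R^q\}$. This subspace is therefore complementary to $\mathcal S_-$. So, with $u=Kx$ and $w=0$, we can choose $v(t)$ at each time such that $(v(t),y(t))\in\mathcal S_-$. Then $s\leq-|(v,y)|^2/\|S^{-1}\|$.

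Summing the strict inequality \eqref{eq:cert} along this trajectory shows that $z$ is square summable. It also gives, for $x(0)=x_0$,
\begin{align*}
\|S^{-1}\|\,x_0^\top Px_0&\geq\|(v,y)\|^2=\|\mathcal R_\Theta z\|^2\\
&\geq\sigma(\Theta)^2|(x_0,Kx_0)|^2.
\end{align*}
Since $x_0$ is arbitrary, the bound follows.
\end{proof}

Condition \eqref{eq:zeros} is what we mean by the absence of invariant zeros in the closed unit disc. It requires $p\geq m$ and holds generically if $p>m$. It always holds if $\mat{C&D}$ has full column rank.

\section{Main Results}\label{sec:main}
\subsection{The Minimax Theorem}
Suppose that $\Th$ satisfies \eqref{eq:zeros} and fix $0<\sigma\leq\sigma(\Th)$. Define
\begin{align*}
c&\coloneqq\|S^{-1}\|\max\{1,4\sigma^{-2}\},\\
\omega_0&\coloneqq\max\left\{\frac{4\|R\|}{\sigma^2},\ 2c,\ \frac{4c^2(1+\|\Th\|)^2}{\lmin(R)}\right\}.
\end{align*}
Our richness threshold is
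\begin{equation}\label{eq:threshold}
\omega\coloneqq\lmin(\Omega)>\omega_0.
\end{equation}
By \eqref{eq:phieps}, $\omega$ grows as $\epsilon$ decreases, so \eqref{eq:threshold} does not ask for small noise. Let $\mathcal C\coloneqq\{\Xi\mid0\leq\Xi\leq cI\}$ and consider the semidefinite program
\begin{equation}\label{eq:sdp}
\max_{\Xi\in\mathcal C,\ \tau\in\R}\tau\quad\text{subject to}\quad M(\Xi)-N\geq\mat{\tau I_\ell&0\\0&0}.
\end{equation}
With the blocks of $M$ evaluated at $\Xi$, put
\begin{equation}\label{eq:worst}
\Theta(\Xi)\coloneqq\Th-(M_{12}+\Th M_{22})(\Omega+M_{22})^{-1}.
\end{equation}

\begin{theorem}\label{thm:minimax}
Let Assumptions \ref{as:inertia}--\ref{as:rank} hold, let $\Th$ satisfy \eqref{eq:zeros} and assume \eqref{eq:threshold}. Then \eqref{eq:sdp} has a maximiser $(\Xi_*,\tau_*)$, and the system $\Theta_*\coloneqq\Theta(\Xi_*)$, $G_*\coloneqq G(\Theta_*)$ is well defined and belongs to $\Sigma$. The following statements are equivalent.
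\begin{enumerate}
\item[(a)] The data are informative for closed-loop strict dissipativity.
\item[(b)] Each system in $\Sigma$ is made strictly dissipative by some controller, which may depend on the system.
\item[(c)] Some controller makes $(\Theta_*,G_*)$ strictly dissipative.
\item[(d)] There exists $\Xi>0$ such that $M(\Xi)-N>0$.
\item[(e)] One pair $(K,P)$ is a quadratic certificate for all systems in $\Sigma$.
\end{enumerate}
If $\Xi$ satisfies (d), then $K=LQ^{-1}$ and $P=Q^{-1}$ satisfy (e).
\end{theorem}

\begin{proof}
We first construct the system. Let $\Xi\in\mathcal C$. Then $\|M_{12}\|\leq c$ and $\|M_{22}\|\leq c<\omega/2$. The lower right block $\Omega+M_{22}$ of $M(\Xi)-N$ is thus positive definite. Let $\Lambda(\Xi)$ be the corresponding Schur complement. Problem \eqref{eq:sdp} maximises the continuous function $\lmin(\Lambda(\Xi))$ over the compact set $\mathcal C$, so it has a maximiser.

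For $\Delta\coloneqq\Theta(\Xi)-\Th$, we have
\[
\Delta\Omega^{\frac12}=-(M_{12}+\Th M_{22})\Omega^{-\frac12}\big(I+\Omega^{-\frac12}M_{22}\Omega^{-\frac12}\big)^{-1}.
\]
The last factor has norm at most two. Therefore
\begin{equation}\label{eq:small}
\Delta\Omega\Delta^\top\leq\frac{4c^2(1+\|\Th\|)^2}{\omega}I\leq\frac{\omega_0}{\omega}R<R.
\end{equation}
So $\Theta_*$ satisfies \eqref{eq:inside}, and $(\Theta_*,G_*)\in\Sigma$. The implications (e)$\Rightarrow$(a)$\Rightarrow$(b)$\Rightarrow$(c) are now immediate.

Next, assume (d) and take $K=LQ^{-1}$ and $P=Q^{-1}$. Then $\Xi\geq\Xi_{K,P}$, and the two matrices have the same block $Q$. Hence $M(\Xi_{K,P})\geq M(\Xi)>N$. By Lemma \ref{lem:set}, every system in $\Sigma$ satisfies \eqref{eq:dualcert}, and Lemma \ref{lem:dual} gives (e).

It remains to show that (c) implies (d). By Lemma \ref{lem:static}, $(\Theta_*,G_*)$ has a quadratic certificate $(K,P)$. Put $\Xi'\coloneqq\Xi_{K,P}$. From \eqref{eq:small},
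\[
\|\Theta_*-\Th\|^2\leq\|R\|/\omega\leq\sigma^2/4,
\]
so $\sigma(\Theta_*)\geq\sigma/2$ by \eqref{eq:lip}. Lemma \ref{lem:bound} then shows that $\Xi'\in\mathcal C$. By Lemma \ref{lem:dual} and the equality \eqref{eq:tight}, $M(\Xi')-N$ is positive definite on
\[
\mathcal G\coloneqq\{(a,\Theta_*^\top a)\mid a\in\R^\ell\}.
\]

Suppose that $\tau_*\leq0$, and define
\begin{align*}
\Psi_0&\coloneqq M(\Xi_*)-N-\diag(\tau_*I_\ell,0),\\
\Psi_1&\coloneqq M(\Xi')-N-\diag(\tau_*I_\ell,0).
\end{align*}
Then $\Psi_0\geq0$, and $\Psi_1$ is positive definite on $\mathcal G$. Let $(a,b)\in\ker\Psi_0$. By \eqref{eq:N}, the second block row of $\Psi_0$ gives
\[
(\Omega+M_{22})(b-\Th^\top a)=-(M_{21}+M_{22}\Th^\top)a,
\]
with $M$ evaluated at $\Xi_*$. By \eqref{eq:worst}, this means $b=\Theta_*^\top a$. Thus $\ker\Psi_0\subseteq\mathcal G$.

Proposition \ref{prop:finsler} yields $\mu>0$ with $\Psi_1+\mu\Psi_0>0$. Since $M$ is affine, the matrix $\Xi''\coloneqq(\Xi'+\mu\Xi_*)/(1+\mu)\in\mathcal C$ satisfies
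\[
M(\Xi'')-N>\diag(\tau_*I_\ell,0).
\]
This contradicts the maximality of $\tau_*$. Hence $\tau_*>0$, so $\Lambda(\Xi_*)>0$ and $M(\Xi_*)-N>0$. Adding a small positive multiple of $I$ to $\Xi_*$ gives (d).
\end{proof}

Under the hypotheses of Theorem \ref{thm:minimax}, neither online learning nor being told the true system improves the guarantee over $\Sigma$. The common storage function does not exclude any static gain either.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:minimax}, suppose that $u=Kx$ makes every system in $\Sigma$ strictly dissipative. Then there is one $P$ such that $(K,P)$ is a quadratic certificate for all of them.
\end{corollary}
\begin{proof}
Replace $\mathcal C$ by its compact convex subset of matrices $\mat{I&K^\top}^\top Q\mat{I&K^\top}$ with $Q\geq0$. By the last claim of Lemma \ref{lem:static}, $\Xi'$ can be taken in this subset, so the preceding proof again gives $M(\Xi_*)-N>0$. Perturb $Q$ to make it positive definite, and apply Lemmas \ref{lem:set} and \ref{lem:dual}.
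\end{proof}

\begin{remark}
The implication (d)$\Rightarrow$(e) uses only Assumption \ref{as:inertia} and \eqref{eq:noise}. For the converse, \eqref{eq:zeros} and \eqref{eq:threshold} can be replaced by a direct check. Suppose that \eqref{eq:sdp}, taken over all $\Xi\geq0$, has a maximiser at which $\Omega+M_{22}>0$ and $\Theta(\Xi_*)$ satisfies \eqref{eq:inside}. Then the same proof shows that (a)--(e) are equivalent.
\end{remark}

\begin{remark}
The least favourable system does not rely on large noise. For \eqref{eq:phieps}, the residual $V\coloneqq H-\Theta_*Z$ satisfies
\[
VV^\top=(1-\epsilon)TR+\epsilon T\Delta\Omega\Delta^\top\leq TR,
\]
whereas $G_*G_*^\top\geq(1-\omega_0/\omega)R$ by \eqref{eq:small}. In the proof of Lemma \ref{lem:set}, take $W_2$ orthogonal to the rows of $Z$ and $H$, with $W_2W_2^\top=TI$. The resulting noise obeys $WW^\top\leq T(1-\omega_0/\omega)^{-1}I$. So Theorem \ref{thm:minimax} remains valid if this energy bound, or any weaker one, is added to the definition of $\Sigma$.
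\end{remark}

In the $\ell_2$-gain case, (d) is the usual $\mathcal H_\infty$ state feedback condition for the model $(\Th,R^{1/2})$ with the extra penalty $z^\top\Omega^{-1}z$. A penalty of this type is used as a regulariser for linear quadratic control in \cite{zhao}. Here it turns out to be exactly minimax optimal.

\subsection{One Worst System for All Controllers}
Theorem \ref{thm:minimax} leaves the structure of the controller free. If the output weighs all states and inputs, we can also treat prescribed structures. Let $\Gamma\coloneqq\mat{0&I_p}^\top\in\R^{\ell\times p}$.

\begin{theorem}\label{thm:dominant}
Consider the $\ell_2$-gain case under Assumptions \ref{as:noise} and \ref{as:rank}. Suppose that $\Th_y$ has full column rank, that $\Gamma^\top R\Gamma<\gamma^2I$ and that
\[
\Theta_\circ\coloneqq\Th+(\gamma^2I-R)\Gamma(\Th_y^\dagger)^\top\Omega^{-1}
\]
satisfies \eqref{eq:inside}. Put $G_\circ\coloneqq G(\Theta_\circ)$. Then a controller that uses only $t$ and $x(0),\dots,x(t)$ makes all systems in $\Sigma$ dissipative if and only if it makes $(\Theta_\circ,G_\circ)$ dissipative. The same holds for strict dissipativity.
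\end{theorem}

\begin{proof}
Necessity holds because $(\Theta_\circ,G_\circ)\in\Sigma$. For sufficiency, we show that this system reproduces each transition of any $(\Theta,G)\in\Sigma$ with no greater supply.

Let $\eta\coloneqq(x^+,y)=\Theta z+Gw$ and $U\coloneqq\mat{G&(\Theta-\Th)\Omega^{1/2}}$. Then $\eta-\Th z=U(w,\Omega^{-1/2}z)$, and $UU^\top\leq R$ by Lemma \ref{lem:set}. Consequently,
\[
|w|^2\geq J(\eta)\coloneqq(\eta-\Th z)^\top R^{-1}(\eta-\Th z)-z^\top\Omega^{-1}z.
\]
Fix $z$ and $x^+$. As a function of $y$, the expression $J(\eta)-\gamma^{-2}|y|^2$ has quadratic part
\[
\Gamma^\top R^{-1}\Gamma-\gamma^{-2}I\geq(\Gamma^\top R\Gamma)^{-1}-\gamma^{-2}I\geq\mu I
\]
for some $\mu>0$. Let $y_\circ$ be its minimiser, and put $\eta_\circ\coloneqq(x^+,y_\circ)$ and $a\coloneqq R^{-1}(\eta_\circ-\Th z)$. Stationarity gives $y_\circ=\gamma^2\Gamma^\top a$. Hence
\[
\Th_yz=y_\circ-\Gamma^\top Ra=\Gamma^\top(\gamma^2I-R)a.
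\]
Multiplying by $\Th_y^\dagger$ gives $z=\Omega\Delta^\top a$, where $\Delta\coloneqq\Theta_\circ-\Th$. With $w_\circ\coloneqq G_\circ^\top a$, we obtain
\begin{align*}
\Theta_\circ z+G_\circ w_\circ&=\Th z+(\Delta\Omega\Delta^\top+G_\circ G_\circ^\top)a=\eta_\circ,\\
|w_\circ|^2&=a^\top Ra-z^\top\Omega^{-1}z=J(\eta_\circ).
\end{align*}
So $(\Theta_\circ,G_\circ)$ reaches the same $x^+$, and its supply $s_\circ$ satisfies
\begin{equation}\label{eq:dominate}
s-s_\circ\geq\mu|y-y_\circ|^2.
\end{equation}

Apply this at every step of a closed-loop trajectory of $(\Theta,G)$. The controller sees the same states, so we get a closed-loop trajectory of $(\Theta_\circ,G_\circ)$. By \eqref{eq:dominate}, dissipativity transfers to $(\Theta,G)$ with the same $\beta$.

Finally, $|w|^2=s+\gamma^{-2}|y|^2$ and \eqref{eq:dominate} give
\[
|z|^2+|w|^2\leq\kappa\,(s-s_\circ+|z|^2+|w_\circ|^2)
\]
for a constant $\kappa$. A margin $\delta$ for $(\Theta_\circ,G_\circ)$ therefore yields the margin $\min\{1,\delta\}/\kappa$ for $(\Theta,G)$.
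\end{proof}

The condition $\Gamma^\top R\Gamma<\gamma^2I$ is necessary for informativity, because $(\Th,G(\Th))\in\Sigma$ has $FF^\top=\Gamma^\top R\Gamma$. Theorem \ref{thm:dominant} applies to decentralised, delayed and fixed-order controllers, and to controllers that see only part of the state. In each case, it suffices to design for $(\Theta_\circ,G_\circ)$.

\subsection{White Noise}
We now derive Assumption \ref{as:noise} and the threshold from a stochastic model. Let $(\mathcal F_t)$ be a filtration such that $z(t)$ is $\mathcal F_t$-measurable. Let $w(t)$ be standard Gaussian, $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. This allows closed-loop experiments. Choose $\Phi$ as in \eqref{eq:phieps}, with
\[
\epsilon^2\coloneqq\frac{32}{T}\big(\log\det(I+ZZ^\top)+2d\log5+4\log T\big).
\]

\begin{theorem}\label{thm:white}
Let Assumptions \ref{as:inertia} and \ref{as:rank} hold and let $\Theta_s$ satisfy \eqref{eq:zeros}. Suppose that, almost surely, $\liminf_{T\to\infty}\lmin(ZZ^\top)/T>0$ and $\|Z\|$ grows at most polynomially in $T$. Then, almost surely, the following hold for all large $T$.
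\begin{enumerate}
\item[(i)] Assumption \ref{as:noise} holds, $\Th$ satisfies \eqref{eq:zeros}, and \eqref{eq:threshold} holds with $\sigma=\sigma(\Th)$.
\item[(ii)] The data are informative if and only if some controller makes the true system strictly dissipative.
\item[(iii)] In the $\ell_2$-gain case, let $\gamma_s$ be the infimal $\gamma$ for which the true system can be made strictly dissipative, and let $\gamma_T$ be the infimal $\gamma$ for which Theorem \ref{thm:minimax}(d) holds. If $\gamma_s<\infty$, then
\[
\gamma_s\leq\gamma_T\leq\gamma_s+O\big(\sqrt{\log T/T}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For large $T$, we have $ZZ^\top\geq I$ and $\epsilon=O(\sqrt{\log T/T})$. By \cite[Theorem 1]{abbasi}, a fixed unit vector $h$ satisfies
\[
|(I+ZZ^\top)^{-\frac12}ZW_-^\top h|^2\leq\log\det(I+ZZ^\top)+2\log\tfrac1\alpha
\]
with probability at least $1-\alpha$. Apply this with $\alpha=5^{-d}T^{-2}$ to a $\frac12$-net of the unit sphere with at most $5^d$ points. Passing from the net to the sphere costs a factor four, and $(ZZ^\top)^{-1}\leq2(I+ZZ^\top)^{-1}$. Outside an event of probability at most $T^{-2}$, we get
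\[
\|W_-Z^\dagger Z\|^2\leq\epsilon^2T/4.
\]
By \cite[Theorem II.13]{davidson}, outside an event of probability at most $2T^{-2}$, all singular values of $W_-$ differ from $\sqrt T$ by at most $\sqrt d+2\sqrt{\log T}\leq\epsilon\sqrt T/4$. By the Borel--Cantelli lemma, both bounds hold for all large $T$.

It follows that
\[
W_-(I-\epsilon^{-1}Z^\dagger Z)W_-^\top\geq(1-\tfrac\epsilon2-\tfrac\epsilon4)TI,
\]
which gives Assumption \ref{as:noise}. The same bounds yield
\[
\Th-\Theta_s=G_sW_-Z^\dagger=O(\epsilon),\qquad R-G_sG_s^\top=O(\epsilon),
\]
and $\Omega^{-1}=O(\epsilon)$. Condition \eqref{eq:zeros} is open, and $\sigma(\Th)\to\sigma(\Theta_s)>0$ by \eqref{eq:lip}. So $\omega_0$ stays bounded while $\omega\to\infty$. This proves (i).

The Schur complement of $M(\Xi)-N$ satisfies
\begin{multline*}
a^\top\Lambda(\Xi)a=M(\Xi)[a,\Th^\top a]-a^\top Ra\\-|(\Omega+M_{22})^{-\frac12}(M_{21}+M_{22}\Th^\top)a|^2.
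\end{multline*}
Hence, uniformly for $|a|=1$ and for $\Xi$ and $S^{-1}$ in bounded sets,
\begin{equation}\label{eq:limit}
a^\top\Lambda(\Xi)a=M(\Xi)[a,\Theta_s^\top a]-|G_s^\top a|^2+O(\epsilon).
\end{equation}
If the true system can be made strictly dissipative, then Lemmas \ref{lem:static} and \ref{lem:dual} and \eqref{eq:limit} give (d) for large $T$. The converse holds because $(\Theta_s,G_s)\in\Sigma$. This proves (ii) and $\gamma_s\leq\gamma_T$.

For each $\gamma\in(\gamma_s,\gamma_s+1)$, take a quadratic certificate of the true system. By Lemma \ref{lem:bound}, the matrices $\Xi_{K,P}$ are uniformly bounded. Multiplying $\Xi_{K,P}$ and $\gamma^2$ by $1+\kappa\epsilon$ multiplies $M$ by the same factor. This creates the margin $\kappa\epsilon|G_s^\top a|^2$ in \eqref{eq:dualcert}. For a large $\kappa$ independent of $\gamma$ and $T$, the margin exceeds the error in \eqref{eq:limit}. Thus $\gamma_T^2\leq(1+\kappa\epsilon)\gamma_s^2$, which proves (iii).
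\end{proof}

\section{Example}\label{sec:example}
Consider the $\ell_2$-gain case with $n=m=p=1$, $d=2$ and the nominal system
\[
x^+=u+w_1,\qquad y=x+w_2,\qquad\Th=\mat{0&1\\1&0}.
\]
This system satisfies \eqref{eq:zeros}.

\subsection{Unknown Noise Matrices}
Suppose that the data give $R=I$ and $\Omega=\omega I$ with $\omega>1$. For $\Xi=\diag(Q,0)$ and $Q<\omega$,
\[
\Lambda(\Xi)=\diag\Big(Q-1,\ \gamma^2-1-\frac{\omega Q}{\omega-Q}\Big).
\]
So $K=0$ works for all of $\Sigma$ whenever $\gamma^2>1+\omega/(\omega-1)$. At $Q=1$, formula \eqref{eq:worst} gives the system
\[
x^+=u+w_1,\qquad y=\frac{\omega}{\omega-1}\,x+\Big(1-\frac{\omega}{(\omega-1)^2}\Big)^{\frac12}w_2,
\]
which is consistent as soon as $\omega>(3+\sqrt5)/2$. No controller can affect its map from $(w_1(0),w_2(1))$ to $y(1)$, whose squared norm is $1+\omega/(\omega-1)$. The upper and lower bounds coincide. They do so far below the threshold $\omega_0$, which we have not optimised.

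Some threshold is needed, however. Take $R=I$ and $\Omega=\diag(\frac14,4)$. Every consistent system has $|A|\leq2$, $|B-1|\leq\frac12$, $|C|\leq3$, $|D|\leq\frac12$ and $\|G\|\leq1$. Its own gain $K=-A/B$ achieves an $\ell_2$-gain of at most six. Yet no single gain stabilises the consistent systems with $A=\pm\frac32$ and $B=1$. So (b) holds for $\gamma=7$, while (e) fails.

\subsection{Known Noise Matrices}
Now let $G=I$ be known, as in \cite{source}. The data $Z=I$, $H=\Th$ and the bound $W_-W_-^\top\leq\rho^2I$ give the consistent set $\|\Theta-\Th\|\leq\rho$. For any $0<\rho<1/11$, we can choose $\gamma$ such that
\begin{equation}\label{eq:gap}
(1-\rho)^{-2}<\gamma^2-1<(1+1.1\rho)^2.
\end{equation}
With $K=-A/B$, each consistent system becomes $x^+=w_1$, $y=(C+DK)x+w_2$, where
\[
|C+DK|\leq1+\rho+\frac{\rho^2}{1-\rho}=\frac1{1-\rho}.
\]
So each system can be made strictly dissipative.

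No single controller achieves this. Consider the two consistent systems with $A=\pm0.6\rho$, $B=1$, $C=1+0.8\rho$ and $D=0$. Start at $x(0)=0$, and apply $w(0)=(r-u(0),0)$ with $r>0$, so that $x(1)=r$. The controller chooses the same $u(1)$ in both systems. In one of them, $|Ar+u(1)|\geq0.6\rho r$, and a suitable $w_1(1)=\pm r$ gives $|x(2)|\geq(1+0.6\rho)r$.

Take $w_1(2)=0$, and choose $w_2(t)$ for $t=1,2$ to minimise $w_2^2-\gamma^{-2}y^2$. The minimum is $-C^2x(t)^2/(\gamma^2-1)$. Since
\begin{align*}
C^2\big(x(1)^2+x(2)^2\big)&\geq2(1+0.8\rho)^2(1+0.3\rho)^2r^2\\&\geq2(1+1.1\rho)^2r^2,
\end{align*}
the total supply up to time two is at most
\[
(r-u(0))^2+r^2-\frac{2(1+1.1\rho)^2}{\gamma^2-1}\,r^2.
\]
By \eqref{eq:gap}, this tends to $-\infty$ as $r\to\infty$. At least one of the two closed loops is therefore not dissipative. With known noise matrices, (b) does not imply (a), however small the noise bound is.

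\section{Conclusions and Discussion}\label{sec:conclusion}
We have characterised informativity for closed-loop strict dissipativity when all system matrices are unknown and the noise is persistently exciting. Under Assumptions \ref{as:inertia}--\ref{as:rank}, the zero condition \eqref{eq:zeros} and the threshold \eqref{eq:threshold}, one LMI decides the question among all causal controllers. It returns either a static gain with a common quadratic storage function, or a consistent system for which the specification is unattainable. Under the hypotheses of Theorem \ref{thm:dominant}, one explicit system represents the whole consistent set for every controller based on state measurements.

The converse results do not apply to the noise model of \cite{source}, as Section \ref{sec:example} shows. Nor do they cover noise-free outputs or noise confined to a subspace, where our LMI is only proved to be sufficient. The latter case includes realisations whose state consists of past inputs and outputs. Whether a natural noise model for input-output data has the minimax property remains open.

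\begin{thebibliography}{99}
\bibitem{informativity} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~11, 2020.
\bibitem{berberich} J.~Berberich, A.~Koch, C.~W. Scherer, and F.~Allg\"ower, ``Robust data-driven state-feedback design,'' in \emph{American Control Conference}, 2020.
\bibitem{slemma} H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi, ``From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~1, 2022.
\bibitem{petersenlemma} A.~Bisoffi, C.~De~Persis, and P.~Tesi, ``Data-driven control via Petersen's lemma,'' \emph{Automatica}, vol.~145, 2022.
\bibitem{willems} J.~C. Willems, ``Dissipative dynamical systems part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, no.~5, 1972.
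\bibitem{analysis} H.~J. van Waarde, M.~K. Camlibel, P.~Rapisarda, and H.~L. Trentelman, ``Data-driven dissipativity analysis: Application of the matrix S-lemma,'' \emph{IEEE Control Syst. Mag.}, vol.~42, no.~3, 2022.
\bibitem{source} E.~T. Nguyen and H.~J. van Waarde, ``Synthesis of dissipative systems using input-state data,'' in \emph{European Control Conference}, 2024.
\bibitem{kristovic} P.~Kristovi\'c, A.~Joki\'c, and M.~Lazar, ``Output-feedback controller synthesis for dissipativity and $H_2$ performance of autoregressive systems from noisy input-output data,'' arXiv:2604.01347, 2026.
\bibitem{huang} H.~Huang, M.~K. Camlibel, and H.~J. van Waarde, ``A new noise model for data-driven control: Generalized Frobenius norm bounds,'' arXiv:2606.28557, 2026.
\bibitem{rantzer} A.~Rantzer, ``Minimax adaptive control for a finite set of linear systems,'' in \emph{Learning for Dynamics and Control}, 2021.
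\bibitem{coulson} J.~Coulson, H.~J. van Waarde, J.~Lygeros, and F.~D\"orfler, ``A quantitative notion of persistency of excitation and the robust fundamental lemma,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023.
\bibitem{steentjes} T.~R.~V. Steentjes, M.~Lazar, and P.~M.~J. Van~den Hof, ``On data-driven control: Informativity of noisy input-output data with cross-covariance bounds,'' \emph{IEEE Control Syst. Lett.}, vol.~6, 2022.
\bibitem{pjd} I.~R. Petersen, M.~R. James, and P.~Dupuis, ``Minimax optimal control of stochastic uncertain systems with relative entropy constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~3, 2000.
\bibitem{levy} B.~C. Levy and R.~Nikoukhah, ``Robust state space filtering under incremental model perturbations subject to a relative entropy tolerance,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~3, 2013.
\bibitem{dean} S.~Dean, H.~Mania, N.~Matni, B.~Recht, and S.~Tu, ``On the sample complexity of the linear quadratic regulator,'' \emph{Found. Comput. Math.}, vol.~20, 2020.
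\bibitem{scherer} C.~W. Scherer and S.~Weiland, \emph{Linear Matrix Inequalities in Control}, lecture notes, Dutch Institute of Systems and Control, 2000.
\bibitem{basar} T.~Ba\c{s}ar and P.~Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd~ed. Birkh\"auser, 1995.
\bibitem{zhao} F.~Zhao, A.~Chiuso, and F.~D\"orfler, ``Regularization for covariance parameterization of direct data-driven LQR control,'' \emph{IEEE Control Syst. Lett.}, vol.~9, 2025.
\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2011.
\bibitem{davidson} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.
\end{thebibliography}

\end{document}
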